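\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\setenumerate{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\omega^{\mathrm{ind}}}
\newcommand{\norm}[1]{\lVert#1\rVert_1}

\title{Which Rulebooks Prevent Entangled Choice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator fixes a rulebook: a finite set of action profiles that decision makers may play, whatever their covariates. A judge sees the distribution of actions at every covariate profile and checks no-signaling. We ask which rulebooks leave room for entangled choice, which passes this check without being separable. The answer depends on the slices of the rulebook, the bipartite graphs obtained by fixing all actions but two. No-signaling always implies separability if and only if every slice is a forest. Our main result measures the room left by all other rulebooks. Let $k$ be the number of forests needed to cover each slice. A target that two entangled decision makers meet with certainty can be met separably with probability of order $1/k$, and in the worst case no more. With any fixed number $T$ of decision makers this guarantee remains polynomial in $1/k$, and its worst-case exponent is $T-1$ when covariates are independent. Banning draws prevents entangled match rigging with two actions, but not with three or more.
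\end{abstract}

\section{Introduction}

Institutions that police collusion usually also write the rules of the game. Should a tournament allow draws? Should an auctioneer accept identical bids? How many members of a team may stand idle at once? Such decisions limit what participants can do together, and so they determine what colluders can hide. This paper identifies the limits under which a test of marginal distributions detects all coordination, and it measures how much coordination escapes the test under the others.

We work in the framework of \citet{KPA}, henceforth KPA. Each decision maker (DM) sees her own covariate and picks an action. Joint behavior is \emph{separable} if shared randomness and individual responses can produce it. It is \emph{no-signaling} if no DM's covariate moves the distribution of the others' actions, and \emph{entangled} if it is no-signaling but not separable. KPA show how two wrestlers can use entangled choice to defeat a test in the spirit of \citet{DL}. Their scheme needs draws and joint forfeits, which leads them to recommend a ban on draws. We treat the ban as one instance of a design problem. A \emph{rulebook} is any set of permitted action profiles that does not depend on the covariates. Throughout, action and covariate sets are finite, and actions are observed at every covariate profile.

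Fixing the actions of all DMs but two turns a rulebook into a bipartite graph, which we call a \emph{slice}. For any number of DMs, the cycles in the slices determine which test the judge needs (Theorem~\ref{thm:cycles}). With no cycles, no-signaling is enough. With cycles but none of length four, she must also check that choice probabilities are additive in the covariates. With a cycle of length four, her problem is NP-hard.

Our main result, Theorem~\ref{thm:arb}, concerns the value of entanglement. Suppose that colluders can meet a covariate-dependent target with certainty while obeying the rulebook and passing the no-signaling test. How often could they have met it without communicating? For two DMs the worst-case answer is $1/k$ up to an absolute constant, where $k$ is the number of forests needed to cover the rulebook. The numbers of actions and covariate values play no further role. For $T$ DMs the answer lies between $c_Tk^{-T(T-1)/2}$ and $1/k$. With independent covariates the lower bound improves to order $k^{-(T-1)}$, which is sharp. Thus a condition on pairs limits the entanglement of the whole group.

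For two DMs and a forest, we also bound the distance from separability by a multiple of the observed signaling. The multiple grows linearly with the longest path of the forest, and it must (Proposition~\ref{prop:two}). Two equally permissive rulebooks can therefore give the judge very different power.

\paragraph{Literature Review.}
The gap between no-signaling and separability is familiar in physics \citep{PR} and was brought to stochastic choice by \citet{CMT}. Earlier conditions that close or simplify it restrict other parts of the problem. \citet{Vor} restricts which variables are observed together. KPA, building on \citet{ALPP}, restrict individual choice functions: their separable restrictions suffice exactly when all DMs but at most one have unique representations. \citet{ZCG} fix one party's menus and find how many menus of the other must be examined jointly. We leave choice functions and the number of covariate values free, and restrict joint actions.

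The closest result we know is due to \citet{FM}, who ask when stochastically ordered distributions on a poset admit an ordered coupling. A two-DM rulebook is a poset with two levels. The sufficiency of no-signaling on a two-DM forest can be derived from their results on acyclic posets, and we claim no novelty for that case. Our contributions are the classification for any number of DMs and the quantitative results.

The proofs borrow several tools. The rules built from a cycle are the boxes of \citet{PR} and \citet{Bar}. That marginals determine a distribution on a forest is a classical fact about transportation problems. Our upper bound combines theorems of \citet{NW} and \citet{Tve}. One lower bound averages over independent covariates, a standard step for games with independent questions \citep[e.g.,][]{BH}. The other uses correlated sampling \citep{KT} in the form given by \citet{LA}.

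\paragraph{Roadmap.}
Section~\ref{sec:setup} defines rulebooks and shows how a ban on draws can fail. Section~\ref{sec:two} treats two DMs, and Section~\ref{sec:app} gives two applications. Section~\ref{sec:general} contains the general results. Section~\ref{sec:end} concludes. Proofs are in the appendix.

\section{A Difficulty with Banning Draws: A Third Action}\label{sec:setup}

\paragraph{Rules and Rulebooks.}
There are $T\geq2$ DMs. DM $t$ has a finite action set $Y_t$ and a finite covariate set $X_t$. Write $Y=\prod_tY_t$ and $X=\prod_tX_t$. A joint probabilistic choice rule, or \emph{rule}, $\rho$ gives a distribution $\rho_x$ on $Y$ for every $x\in X$. It is \emph{separable} if there are jointly distributed random functions $c_t:X_t\to Y_t$ such that $(c_1(x_1),\dots,c_T(x_T))$ has distribution $\rho_x$ for every $x$.

A \emph{$t$-line} is a set of action profiles obtained by fixing $y_{-t}$ and letting $y_t$ vary. The rule is \emph{no-signaling} if, for every $t$, the probability of each $t$-line does not depend on $x_t$. Separable rules are no-signaling.

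\begin{definition}
A \emph{rulebook} is a nonempty set $R\subseteq Y$. A rule \emph{obeys} $R$ if $\rho_x(R)=1$ for all $x$. The rulebook is \emph{safe} if, for all finite covariate sets, every no-signaling rule that obeys it is separable.
\end{definition}

\paragraph{Two Wrestlers.}
Take KPA's wrestlers, Frodo ($t=1$) and Sam ($t=2$). Actions are effort levels, the higher effort wins, and $x_t=1$ means that the match is crucial for wrestler $t$. Banning draws, joint forfeits included, gives the rulebook $\{y:y_1\neq y_2\}$.

With two effort levels the ban is safe. Frodo's action determines Sam's, so under no-signaling $\rho_x$ does not depend on $x_2$. By symmetry it does not depend on $x_1$ either.

Now allow efforts $0,1,2$. Let Frodo's effort be uniform. Let $y_2=y_1-1$ modulo $3$ when $x=(1,1)$, and $y_2=y_1+1$ modulo $3$ otherwise (Table~\ref{tab}). There are no draws and all marginals are uniform. Yet Frodo's chance of winning doubles when the match is crucial for both. The rule is entangled: the three cells other than $(1,1)$ force $c_1(0)=c_1(1)$ and $c_2(0)=c_2(1)$, which contradicts the fourth.

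\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
 & $x_2=0$ & $x_2=1$\\
\hline\hline
$x_1=0$ & $(0,1),\ (1,2),\ (2,0)$ & $(0,1),\ (1,2),\ (2,0)$\\
\hline
$x_1=1$ & $(0,1),\ (1,2),\ (2,0)$ & $(0,2),\ (1,0),\ (2,1)$\\
\hline
\end{tabular}
\caption{Entangled rigging without draws. Each listed pair $(y_1,y_2)$ has probability $1/3$.}
\label{tab}
\end{table}

\section{A Characterization of Safe Rulebooks for Two DMs}\label{sec:two}

For $T=2$, a rulebook is a bipartite graph whose vertices are actions and whose edges are permitted pairs. The ban on draws with three actions is a cycle of length six, and Table~\ref{tab} switches between its two perfect matchings.

A judge can verify no-signaling only approximately, so we state the characterization in a robust form. Let $\sig(\rho)$ be the largest total variation change in one DM's marginal caused by changing only the other's covariate. Let
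\[
\dist(\rho)=\min_{\lambda\text{ separable}}\ \max_{x\in X}\ \tfrac12\norm{\rho_x-\lambda_x},
\]
where $\lambda$ need not obey the rulebook.

\begin{proposition}\label{prop:two}
Let $T=2$.
\begin{enumerate}
\item If $R$ is a forest whose longest path has $h$ edges, then every rule that obeys $R$ satisfies
\[
\dist(\rho)\leq6(h+1)\sig(\rho).
\]
No constant below $\lfloor h/2\rfloor/2$ can replace $6(h+1)$ for all covariate sets.
\item If $R$ has a cycle, then for every $\delta>0$ some no-signaling rule obeys $R$ and has $\dist(\rho)\geq1/2-\delta$.
\end{enumerate}
\end{proposition}

\begin{remark}
Observing every covariate profile matters. Let Sam choose from $\{1,2,3\}$, and let Frodo either copy Sam or abstain. This rulebook is a tree. Let $X_1=X_2=\{1,2,3\}$, and suppose that only the cells with $x_1\neq x_2$ occur. Sam randomizes equally between the two actions other than $x_2$, and Frodo copies him exactly when he plays $x_1$. No-signaling holds on these cells. But a separable representation would make the three events $c_1(i)=i$ disjoint, each with probability $1/2$. This is the familiar obstruction to coupling three distributions optimally in pairs.
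\end{remark}

\section{Applications}\label{sec:app}

\subsection{Match Rigging}

Suppose that there are $d\geq2$ effort levels, and that officials require at least one wrestler to fight at full effort. This rulebook is a tree with $2d-1$ edges, the most a safe rulebook can have. Its longest path has three edges, so $\dist(\rho)\leq24\sig(\rho)$ for every $d$. In KPA's binary example, officials can therefore keep hard-fought draws and ban only joint forfeits.

\subsection{Price Ladders}

Two sellers choose prices in $\{1,\dots,d\}$, and a parity clause requires $y_2\in\{y_1,y_1+1\}$. This rulebook is also a tree with $2d-1$ edges, but it is a single path. The proof of Proposition~\ref{prop:two} gives rules that obey it, lie at distance almost $1/2$ from separability, and move marginals by at most $1/(d-1)$. On a fine price grid the clause is safe, yet substantial coordination leaves almost no trace in the marginals.

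\section{A General Characterization of Rulebooks}\label{sec:general}

Fix two DMs $s\neq t$ and the actions of everyone else. The pairs $(y_s,y_t)$ that complete these actions to a profile in $R$ form a bipartite graph, a \emph{slice} of $R$.

\subsection{Characterization via Cycles}

Call a rule \emph{additive} if $\rho_x(y)=\sum_tf_t(y,x_t)$ for some real functions $f_t$. In other words, each action profile follows a linear probability model with no interactions between different DMs' covariates.

\begin{theorem}\label{thm:cycles}
Let $R$ be a rulebook for $T\geq2$ DMs.
\begin{enumerate}
\item $R$ is safe if and only if every slice is a forest.
\item No slice has a cycle of length four if and only if, for all finite covariate sets, the separable rules obeying $R$ are exactly the additive no-signaling rules obeying $R$.
\item If some slice has a cycle of length four, then deciding whether a rational rule obeying $R$ is separable is NP-hard, with the covariate sets part of the input.
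\end{enumerate}
\end{theorem}

The ban on draws passes through all three regimes. With two effort levels no-signaling suffices, with three the judge must add additivity, and with four or more her problem is NP-hard.

Safety constrains every slice, but its cost does not grow much with the number of DMs. Call a rulebook \emph{anonymous} if it is invariant under permutations of the DMs.

\begin{cor}\label{cor:size}
Suppose that all DMs have the same $d\geq2$ actions. For every $T\geq2$, the largest safe rulebook permits a fraction of all profiles between $2/(d+1)$ and $(2d-1)/d^2$. Among anonymous safe rulebooks, the largest fraction tends to $2/(d+1)$ as $T\to\infty$.
\end{cor}

For example, if each team member works or shirks, it is safe to forbid only the profiles in which the number of shirkers is a multiple of three. For $d=2$ the underlying extremal problem was solved by \citet{Kos} and \citet{JE}, and our construction extends theirs.

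\subsection{Characterization via Arboricity}

We now measure how unsafe a rulebook is. A \emph{target} consists of finite covariate sets, a distribution $\pi$ on $X$, and sets $W_x\subseteq R$ of profiles that the colluders want at $x$. The \emph{success} of a rule is $\sum_x\pi(x)\rho_x(W_x)$. The target is \emph{attainable} if some no-signaling rule obeying $R$ has success one.

\begin{definition}
The \emph{separable guarantee} $\omega(R)$ is the infimum, over attainable targets, of the highest success of a separable rule. We write $\ind(R)$ for the infimum over attainable targets with independent covariates, that is, with $\pi$ a product distribution.
\end{definition}

A small guarantee means that undetectable communication can be very valuable. The \emph{arboricity} $k(R)$ is the least $k$ such that every slice is a union of $k$ forests.

\begin{theorem}\label{thm:arb}
Let $R$ be a rulebook for $T\geq2$ DMs with arboricity $k$.
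\begin{enumerate}
\item For a constant $c_T>0$ that depends only on $T$,
\[
c_T\,k^{-T(T-1)/2}\leq\omega(R)\leq\ind(R)\leq1/k.
\]
\item With independent covariates,
\[
\ind(R)\geq T^{-T}\big((T-1)k\big)^{-(T-1)},
\]
and separable rules that obey $R$ achieve this bound.
\item If $T=2$ and every action belongs to exactly $D$ permitted pairs, then $\ind(R)=1/D$.
\end{enumerate}
Both exponents for $\ind$ are sharp. For all $T,D\geq2$ there is a rulebook with $k=D$ and $\ind=1/D$, and another with $D/2\leq k\leq D$ and $\ind=D^{-(T-1)}$.
\end{theorem}

For two DMs, both guarantees are therefore of order $1/k$, and
\[
\frac1{4k}\leq\ind(R)\leq\frac1k.
\]
For any number of DMs there is a gap: the guarantee equals one for a safe rulebook and is at most $1/2$ for every other. Part (iii) gives the exact benefit of banning draws. With $d\geq2$ effort levels and independent covariates, the ban raises the guarantee from $1/d$ to $1/(d-1)$.

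The idea behind the theorem is as follows. A slice of arboricity $k$ carries $k$ distributions with disjoint supports and identical marginals, and colluders can switch among them unseen. Conversely, when all slices have small arboricity, each permitted profile lies on a short list for every DM but one, given the actions of the others. DMs who cannot communicate can then guess from these lists.

\section{Conclusions}\label{sec:end}

The choice of rules and the choice of a test for collusion are linked. Cycles in the slices determine which test characterizes separability, and arboricity controls what entanglement is worth. For two DMs and a safe rulebook, the longest path determines how sensitive the no-signaling test is. We have not determined the sharp exponent in Theorem~\ref{thm:arb}(i) for three or more DMs with correlated covariates. We also leave open the design problem of a judge who sees only outcomes, such as wins and losses.

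\appendix
\section{Auxiliary Results and Proofs}

\subsection{Forests and Random Targets}

\begin{lemma}\label{lem:forest}
Let $f$ be a real function on the edges of a bipartite forest whose longest path has $h$ edges, and let $f_1,f_2$ be its marginals. Then $\norm f\leq\frac h2(\norm{f_1}+\norm{f_2})$. In particular, zero marginals force $f=0$.
\end{lemma}
\begin{proof}
Orient all edges from the first side to the second and read $f$ as a flow. The net outflow is $f_1$ on the first side and $-f_2$ on the second. Since there are no cycles, the flow decomposes into paths from vertices with positive net outflow to vertices with negative net outflow. Their total weight is $\frac12(\norm{f_1}+\norm{f_2})$, and each has at most $h$ edges.
\end{proof}

\begin{lemma}\label{lem:random}
Let $\mu_1,\dots,\mu_k$ be distributions with disjoint supports in one slice, and let $\delta>0$. There are covariate sets and a map $g:X\to\{1,\dots,k\}$ such that, for uniform $\pi$ and $W_x=\supp\mu_{g(x)}$, every separable rule has success at most $1/k+\delta$. If the $\mu_i$ have the same marginals, then $\rho_x=\mu_{g(x)}$ is no-signaling, so the target is attainable.
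\end{lemma}
\begin{proof}
Give the two DMs of the slice $n$ covariate values each, and give every other DM one. Draw the $n^2$ values of $g$ independently and uniformly. A fixed profile of choice functions meets the sets $W_x$ independently, each with probability at most $1/k$. By Hoeffding's inequality, its success exceeds $1/k+\delta$ with probability at most $e^{-2\delta^2n^2}$. There are at most $|Y|^n$ profiles of choice functions. For large $n$, some $g$ therefore works for all of them, and hence for their mixtures. The last claim holds because the probability of each line of either DM in the slice is a marginal probability of $\mu_{g(x)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\textbf{Upper bound.} Label one covariate value of each DM by $0$. Put $\mu=\rho_{(0,0)}$ and $\sigma=\sig(\rho)$. Each marginal of $\rho_x-\rho_{(x_1,0)}-\rho_{(0,x_2)}+\mu$ has $\ell_1$ norm at most $4\sigma$. By Lemma~\ref{lem:forest}, this function has norm at most $4h\sigma$.

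Let $\alpha$ combine Sam's marginal under $\mu$ with the conditional distribution of $y_1$ given $y_2$ under $\rho_{(x_1,0)}$, chosen arbitrarily where undefined. Then $\alpha$ depends only on $x_1$, and $\norm{\alpha-\rho_{(x_1,0)}}\leq2\sigma$. Define $\beta$ symmetrically from $\rho_{(0,x_2)}$. The function $\theta=\alpha+\beta-\mu$ sums to one and satisfies
\[
\norm{\rho_x-\theta}\leq4(h+1)\sigma.
\]

We build a separable rule $\lambda$. The DMs share a pair $(a,b)$ drawn from $\mu$ and a number $U$ uniform on $[0,\mu(a,b)]$. If $U>\alpha(a,b)$, Frodo \emph{moves}: he draws $a'$ with probabilities proportional to $(\alpha-\mu)^+(\cdot,b)$. Otherwise $a'=a$. If $U<\mu(a,b)-\beta(a,b)$, Sam moves, drawing $b'$ in proportion to $(\beta-\mu)^+(a,\cdot)$. Otherwise $b'=b$. They play $(a',b')$.

Since $\alpha$ and $\mu$ have the same marginal for Sam, $(a',b)$ has distribution $\alpha$. Likewise, $(a,b')$ has distribution $\beta$. Both DMs move with probability
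\[
\sum_{y}(\mu-\alpha-\beta)^+(y)\leq\sum_y(\rho_x-\theta)^+(y)=\tfrac12\norm{\rho_x-\theta}.
\]
Unless both move, the point masses satisfy $\one_{(a',b')}=\one_{(a',b)}+\one_{(a,b')}-\one_{(a,b)}$. When both move, the two sides differ by at most $4$ in norm. Taking expectations gives $\norm{\lambda_x-\theta}\leq2\norm{\rho_x-\theta}$. Hence $\frac12\norm{\lambda_x-\rho_x}\leq6(h+1)\sigma$.

\textbf{Lower bounds.} Suppose $m=\lfloor h/2\rfloor\geq1$ and take a path with $2m$ edges. Let $\mu_1$ and $\mu_2$ be uniform on its odd and even edges. Their marginals differ by at most $1/m$ in total variation. The rule $\rho_x=\mu_{g(x)}$ of Lemma~\ref{lem:random} thus has $\sig(\rho)\leq1/m$. Its success is one, while separable rules have success at most $1/2+\delta$. So $\dist(\rho)\geq1/2-\delta$, which completes (i). For (ii), use the uniform distributions on the two perfect matchings of a cycle, whose marginals coincide. \qed

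\subsection{Proof of Theorem~\ref{thm:cycles}}

\begin{lemma}\label{lem:add}
Every additive no-signaling rule is separable.
\end{lemma}
\begin{proof}
Subtract $\min_{x_t}f_t(y,x_t)$ from each $f_t(y,\cdot)$, and add the sum of these minima to $f_1(y,\cdot)$. Because $X$ is a product, that sum equals $\min_x\rho_x(y)\geq0$. So we may assume that all $f_t$ are nonnegative. By no-signaling, $w_t(y_{-t})=\sum_{y_t}f_t(y,x_t)$ does not depend on $x_t$. These weights sum to one over the pairs $(t,y_{-t})$.

Draw $(t,y_{-t})$ with probability $w_t(y_{-t})$. The DMs other than $t$ play $y_{-t}$ at all covariates, and DM $t$ plays $y_t$ with probability $f_t(y,x_t)/w_t(y_{-t})$. This separable procedure generates $\rho$.
\end{proof}

\textbf{Part (i).} Suppose that all slices are forests, and let $\rho$ be no-signaling and obey $R$. Take a difference of $\rho$ in $x_s$ and then in $x_t$, where $s\neq t$. The result is supported on $R$ and sums to zero on every $s$-line and every $t$-line. By Lemma~\ref{lem:forest}, it vanishes on each slice for $s$ and $t$, and hence everywhere. So the effect of changing one covariate does not depend on the others, and $\rho$ is additive. Lemma~\ref{lem:add} applies.

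Conversely, suppose that a slice for $s$ and $t$ has a cycle, with perfect matchings $M_0$ and $M_1$. For $x_s,x_t\in\{0,1\}$, let $\rho_x$ be uniform on $M_1$ if $x_s=x_t=1$, and uniform on $M_0$ otherwise. This rule is no-signaling. In a separable representation, the three cells that use $M_0$ would force $c_s$ and $c_t$ to be constant. The fourth cell would then use $M_0$ too, a contradiction.

\textbf{Part (ii).} If a separable rule obeys $R$, then $\prod_tc_t(X_t)\subseteq R$ almost surely. Two nonconstant choice functions would give a cycle of length four in a slice. Without such cycles, at most one $c_t$ is nonconstant. The rule is then a mixture of additive rules, and so is additive. Lemma~\ref{lem:add} gives the reverse inclusion.

If a slice does contain $\{a_0,a_1\}\times\{b_0,b_1\}$, let its two DMs play $a_{x_s}$ and $b_{x_t}$ for binary covariates, with the other actions fixed. This rule is separable and obeys $R$. The probability of $(a_1,b_1)$ is $x_sx_t$, which is not additive.

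\textbf{Part (iii).} Deciding separability for two DMs with two actions each and arbitrarily many covariate values is NP-complete \citep{AIIS}. Place such a rule on the cycle of length four, and let the other DMs have one covariate value and play their fixed actions. The new rule is separable if and only if the original is. \qed

\subsection{Proof of Corollary~\ref{cor:size}}

A forest on $2d$ vertices has at most $2d-1$ edges, which gives the upper bound. For the lower bound, label the actions $0,\dots,d-1$ and let
\[
R_r=\Big\{y:\ \textstyle\sum_ty_t\equiv r\text{ or }r+1\pmod{d+1}\Big\}.
\]
If all $d+1$ residues were actions, each slice would be a single cycle. One residue is missing, so each slice is a forest. The rulebooks $R_r$ are anonymous, and on average over $r$ they permit the fraction $2/(d+1)$.

Now let $R$ be anonymous and safe. Each slice is a symmetric relation, and we claim that it contains at most $d$ pairs $(i,j)$ with $i\leq j$. Otherwise there is a nontrivial relation $\sum\gamma_{ij}(e_i+e_j)=0$ in $\mathbb R^d$ among these pairs. Then $\sum\gamma_{ij}(\one_{(i,j)}+\one_{(j,i)})$ is nonzero with zero marginals, contradicting Lemma~\ref{lem:forest}.

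Let $p_{ij}$ be the probability that $(i,j,y_3,\dots,y_T)\in R$ for independent uniform $y_3,\dots,y_T$. The claim gives $\sum_{i\leq j}p_{ij}\leq d$. Membership in $R$ depends only on how many DMs take each action. Replacing $i$ by $i'$ shifts a $\mathrm{Binomial}(m,1/2)$ count by one, where we condition on the other counts and on the number $m$ of the last $T-2$ DMs who play $i$ or $i'$. This changes probabilities by $O((m+1)^{-1/2})$, and $m\to\infty$ in probability. So all $p_{ij}$ are within $o(1)$ of $|R|/d^T$, uniformly in $R$. There are $d(d+1)/2$ pairs with $i\leq j$, so $|R|/d^T\leq2/(d+1)+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:arb}}

The inequality $\omega\leq\ind$ holds by definition.

\textbf{Upper bound in (i).} \citet{NW} shows that the least number of forests covering a graph is the maximum of $\lceil e/(v-1)\rceil$ over its subgraphs with $e$ edges and $v\geq2$ vertices. So some slice has a subgraph with $e\geq(k-1)(v-1)+1$. Represent its edge $(a,b)$ by $e_a+e_b\in\mathbb R^v$. These points lie in an affine space of dimension $v-2$, since the coordinates on each side sum to one.

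By \citet{Tve}, any $(k-1)(n+1)+1$ points in $\mathbb R^n$ can be split into $k$ sets whose convex hulls have a common point. With $n=v-2$, this yields $k$ distributions on the slice with disjoint supports and the same marginals. Lemma~\ref{lem:random} gives $\ind(R)\leq1/k$.

\medskip
Both lower bounds use the following short lists.

\begin{lemma}\label{lem:lists}
Let $K=(T-1)k$. There are sets $B_1,\dots,B_T\subseteq R$ such that each $s$-line contains at most $K$ elements of $B_s$, and each $y\in R$ lies in all but at most one of the sets.
\end{lemma}
\begin{proof}
Split each slice into $k$ forests, root their trees, and assign each edge to its endpoint farther from the root. Each vertex receives at most $k$ edges. In a slice for $s$ and $t$, the edges at a vertex are the permitted profiles on one $s$-line or one $t$-line. So for every pair $s\neq t$, each $y\in R$ is assigned to its $s$-line or to its $t$-line.

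Let $B_s$ consist of the profiles assigned at least once to their $s$-line. No profile of $R$ can miss both $B_s$ and $B_t$. An $s$-line lies in $T-1$ slices, so it contains at most $K$ elements of $B_s$.
\end{proof}

Fix an attainable target and a no-signaling rule $\rho$ that obeys $R$ and has success one. From now on, $\Pr$ and $\E$ refer to $(x,y)$ drawn with probability $\pi(x)\rho_x(y)$. Thus $y\in W_x$ almost surely.

\begin{lemma}\label{lem:avg}
Suppose that $\pi$ is a product distribution and that $B\subseteq R$ has at most $D_s$ elements on each $s$-line, for $s=1,\dots,T-1$. Then some separable rule obeying $R$ has success at least $\Pr(y\in B)^T/(D_1\cdots D_{T-1})$.
\end{lemma}
\begin{proof}
Let $\rho^s$ be the average of $\rho$ over $x_1,\dots,x_s$, with $\rho^0=\rho$. These rules are no-signaling and obey $R$. The last one, $\rho^{T-1}$, depends only on $x_T$, so it is separable by Lemma~\ref{lem:add}.

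Put $L_s=\rho^{s-1}_x(y)/\rho^s_x(y)$, which is almost surely positive and finite. Let $m_x(y_{-s})$ be the probability under $\rho_x^{s-1}$ of the $s$-line through $y$. It does not depend on $x_1,\dots,x_s$, and it is at least $\rho_x^{s-1}(y)$. By independence, $y$ has distribution $\rho_x^{s-1}$ given $x_s,\dots,x_T$. Summing only over $y$ with $\rho^s_x(y)>0$, we obtain
\[
\E[\one_B(y)L_s]
=\E_{x_{>s}}\sum_{y\in B}\frac{\E_{x_s}\big[\rho_x^{s-1}(y)^2\big]}{\rho^s_x(y)}
\leq\E_{x_{>s}}\sum_{y\in B}m_x(y_{-s})\leq D_s.
\]
Let $v$ be the success of $\rho^{T-1}$. Then
\[
\E\big[(L_1\cdots L_{T-1})^{-1}\big]=\sum_x\pi(x)\rho_x^{T-1}(\supp\rho_x)\leq v.
\]
H\"older's inequality with $T$ factors now gives
\[
\Pr(y\in B)=\E\Big[(L_1\cdots L_{T-1})^{-1/T}\prod_{s<T}\big(\one_B(y)L_s\big)^{1/T}\Big]\leq(v\,D_1\cdots D_{T-1})^{1/T}.\qedhere
\]
\end{proof}

\textbf{Part (ii).} By Lemma~\ref{lem:lists}, the $T$ sets $\bigcap_{s\neq t}B_s$ cover $R$. One of them has probability at least $1/T$. Relabel the DMs so that it is the set with $t=T$, and apply Lemma~\ref{lem:avg} with $D_s=K$.

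\medskip
\textbf{Lower bound in (i).} Now $\pi$ is arbitrary. We first give each DM a distribution, computed from her own covariate, that covers her action and those of the DMs before her in some order. We then let the DMs sample from these distributions with common randomness.

\emph{Step 1: bounding $\rho$ by individual information.} For a nonnegative measure $\nu$ on $Y$, let $(Q_s\nu)(y)$ be the $\nu$-mass of the $s$-line through $y$ if $y\in B_s$, and zero otherwise. Put $Q=\sum_sQ_s$. By Lemma~\ref{lem:lists}, $Q$ multiplies total mass by at most $TK$.

Fix a reference covariate profile. For a set $S$ of DMs, let $x^S$ agree with $x$ on $S$ and with the reference elsewhere. If $|S|\geq2$, each $y\in R$ lies in $B_s$ for some $s\in S$. By no-signaling, resetting $x_s$ does not change the mass of the $s$-line through $y$. Hence $\rho_{x^S}\leq\sum_{s\in S}Q_s\rho_{x^{S\setminus\{s\}}}$. Induction on $|S|$ gives, for every nonempty $S$,
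\[
\rho_{x^S}\leq\sum_{t\in S}Q^{|S|-1}\rho_{x^{\{t\}}}.
\]
The $t$-th term depends only on $x_t$ and has mass at most $(TK)^{|S|-1}$. By no-signaling, $\rho_x$ and $\rho_{x^S}$ have the same marginal on the actions $y_S$. So there are probability distributions $\mu_t^S$ on these actions, each depending only on $x_t$, with
\begin{equation}\label{eq:dom}
\rho_x(y_S)\leq T(TK)^{|S|-1}\max_{t\in S}\mu_t^S(y_S).
\end{equation}

\emph{Step 2: ordering the DMs.} Given $(x,y)$, start from the set of all DMs and repeatedly remove one who attains the maximum in \eqref{eq:dom}, breaking ties in a fixed way. Some order of removal occurs on an event $G$ with $\Pr(G)\geq1/T!$. Relabel the DMs so that this order is $T,T-1,\dots,1$, and write $\mu_j=\mu_j^{\{1,\dots,j\}}$. Define its conditional distributions arbitrarily after histories of probability zero. For $i\leq j$, put
\[
r_{ji}=\frac{\rho_x(y_i\mid y_{<i})}{\mu_j(y_i\mid y_{<i})}.
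\]
On $G$ these ratios are almost surely finite, and \eqref{eq:dom} reads
\begin{equation}\label{eq:prod}
\prod_{i\leq j}r_{ji}\leq T(TK)^{j-1}\qquad\text{for all }j.
\end{equation}
Also $\E[1/r_{ji}]\leq1$, so $\Pr(r_{ji}<\eta)\leq\eta$ by Markov's inequality. Take $\eta=1/(2T^2\,T!)$. The event $G'\subseteq G$ on which all $r_{ji}\geq\eta$ has probability at least $1/(2\,T!)$.

\emph{Step 3: sampling.} Let $(\xi_a)$ be independent standard exponential variables indexed by a finite set. Say that a distribution $\nu$ on this set \emph{selects} the minimizer of $\xi_a/\nu(a)$. Several distributions $\nu_j$, all positive at $a$, select $a$ exactly when $\xi_{a'}>\xi_a\max_j\nu_j(a')/\nu_j(a)$ for all $a'\neq a$, up to ties of probability zero. This event has probability
\begin{equation}\label{eq:clock}
\Big(\sum_{a'}\max_j\frac{\nu_j(a')}{\nu_j(a)}\Big)^{-1}\geq\Big(\sum_j\frac1{\nu_j(a)}\Big)^{-1}.
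\end{equation}

Let the DMs share an independent family of such variables for each set $Y_i$. DM $j$ selects actions for DMs $1,\dots,j$ in turn, using the conditional distributions of $\mu_j$ given her earlier selections. She plays the last action selected. This defines a separable rule $\lambda$.

The profile $y$ is played whenever, at each stage $i$, all DMs $j\geq i$ select $y_i$. For $(x,y)\in G'$, \eqref{eq:clock} and \eqref{eq:prod} therefore give
\[
\frac{\rho_x(y)}{\lambda_x(y)}
\leq\prod_i\sum_{j\geq i}r_{ji}
\leq\prod_i\Big(T\prod_{j\geq i}\frac{r_{ji}}\eta\Big)
\leq T^{2T}\eta^{-T^2}(TK)^{T(T-1)/2}.
\]
The middle inequality holds because every factor $r_{ji}/\eta$ is at least one. Since $y\in W_x$ almost surely, the success of $\lambda$ is at least $\Pr(G')$ divided by the right-hand side. As $K=(T-1)k$, this is at least $c_Tk^{-T(T-1)/2}$.

\medskip
\textbf{Part (iii).} Lemma~\ref{lem:avg} with $B=R$ gives $\ind(R)\geq1/D$. A $D$-regular bipartite graph splits into $D$ perfect matchings by K\H{o}nig's theorem. Lemma~\ref{lem:random}, applied to the uniform distributions on them, gives the reverse inequality.

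\medskip
\textbf{Sharpness.} Both examples have $R=Y$. In the first, $|Y_1|=D$, $|Y_T|=D^2$, and every other DM has one action. The complete bipartite graph on $Y_1$ and $Y_T$ is a union of $D$ stars. It has $D^3>(D-1)(D^2+D-1)$ edges, so $k=D$. Part (i) and Lemma~\ref{lem:avg} with $B=R$ give $\ind=1/D$.

In the second, $Y_t=\mathbb Z_D$ for $t<T$ and $Y_T=\mathbb Z_D^{T-1}$. Every slice is a union of $D$ stars and contains a complete bipartite graph with $D$ vertices on each side. So $D/2\leq k\leq D$, and Lemma~\ref{lem:avg} gives $\ind\geq D^{-(T-1)}$.

For the reverse inequality, give each DM $n$ covariate values and let $\pi$ be uniform. Draw all the values $g_t(x_t,x_T)\in\mathbb Z_D$, $t<T$, independently and uniformly, and set
\[
W_x=\{y:\ (y_T)_t=y_t+g_t(x_t,x_T)\text{ for all }t<T\}.
\]
The rule that is uniform on each $W_x$ is no-signaling. Indeed, dropping $y_T$ leaves a uniform profile, and dropping $y_t$ leaves $(y_T)_t$ uniform and independent of the rest. A fixed profile of choice functions has expected success $D^{-(T-1)}$. Each of the $(T-1)n^2$ random values changes its success by at most $n^{-2}$. By McDiarmid's inequality, its success exceeds $D^{-(T-1)}+\delta$ with probability at most $e^{-2\delta^2n^2/(T-1)}$. A union bound over the $|Y|^n$ profiles of choice functions, with $n$ large, gives $\ind\leq D^{-(T-1)}+\delta$ for every $\delta>0$. \qed

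\end{document}
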